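\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Bounded Lag for Utility Based Scheduling on\\ Time-Varying Polymatroids, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schedulers driven by bids or utilities are known to be optimal in the long run over stationary wireless channels. We ask what they guarantee when the region of feasible service vectors changes arbitrarily from period to period. We compare them with an \emph{ideal schedule} that sees the current region and optimizes over it exactly in every period. The largest difference in the cumulative service of a client is called the \emph{lag}.

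We prove that the lag is bounded on every sample path when the regions are polymatroids, as they are in the delay constrained model of Hou and Kumar with service counted in time slots. Suppose there are $N$ clients, each can receive at most $M$ units per period, and all bids vary arbitrarily in $[1/\kappa,1]$. Then a centered version of their weighted transmission policy has lag at most $\frac M2\sum_{k=1}^{N-1}\kappa^{\lfloor k/2\rfloor}$. This is exactly the best worst-case lag of any deterministic policy that picks one priority order per period and sees only bids and past service. The upper bound also holds for smooth, increasing, strongly concave utilities whose curvatures lie within a factor $\kappa$.

We then prove that polymatroids are necessary. Take any down-closed polytope that is not a polymatroid, and let the channel shrink it, relabel its clients, and switch clients off. Then there are fixed utilities of the above kind, and a channel sequence, for which the utility loss of the gradient scheduler against the ideal schedule does not tend to zero. For a polymatroid, this loss is $O(1/t)$ after $t$ periods.
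\end{abstract}

\section{Introduction}
\label{section:introduction}

We ask when an access point (AP) can follow a utility maximizing allocation just by sorting its clients, if nothing is assumed about how the channel evolves.

Our starting point is the work of Hou and Kumar \cite{HK10} on clients with hard deadlines and unreliable channels. In their scheme, clients bid for time slots. In each period, the AP gives priority to the clients with the least past service per unit of bid. They prove that this \emph{weighted transmission} policy (WT) converges to the weighted proportionally fair allocation, although it never estimates a channel. The proof needs independent transmissions with fixed reliabilities, and bids that stay fixed until the policy has converged. Yet a policy that needs no channel estimates is most useful when the channel has no stable statistics, and bids are meant to change.

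We drop both assumptions. There is then no limit to converge to, so we compare the policy with an ideal schedule that is told the current feasible region and solves the current optimization problem exactly. The policy cannot in general compute this schedule, even after the fact, since it does not learn what the clients it passed over could have received. Its errors might therefore accumulate unnoticed. We obtain three main results.

First, the errors do not accumulate if the regions are polymatroids. For every sequence of polymatroids with at most $M$ units per client, and every sequence of bids in $[1/\kappa,1]$, a centered version of WT stays within $M\Lambda_N/2$ of the ideal schedule forever, where
\begin{equation}\label{eq:Lambda}
\Lambda_N:=\sum_{k=1}^{N-1}\kappa^{\lfloor k/2\rfloor}.
\end{equation}
WT itself stays within $M\Lambda_N$. The same bounds hold for smooth, increasing, strongly concave utilities whose curvatures lie within a factor $\kappa$.

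Second, for changing bids, $M\Lambda_N/2$ is the exact cost of not seeing the channel. For every $N$ and $\kappa$, no deterministic priority policy that observes only bids and past service has a smaller worst-case lag. When $\kappa>1+\sqrt2$, the lag is exponential in $N$ even for randomized policies of this kind. In contrast, a lag of $(N-1)M$ is achievable if each region is reported one period late.

Third, the first result holds for no other polytope, provided the channel can shrink the region, relabel clients, and switch clients off. On general regions, the counterpart of WT is the usual gradient scheduler. For every down-closed polytope that is not a polymatroid, we construct fixed utilities and a channel sequence on which this scheduler falls a constant below the ideal total utility infinitely often. Thus the loss is either $O(1/t)$ for all such utilities and sequences, or it need not vanish at all.

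Section \ref{section:related} discusses earlier work, and Section \ref{section:model} sets up the model. Sections \ref{section:upper}, \ref{section:lower}, and \ref{section:necessity} prove the three results in turn. Section \ref{section:conclusion} lists their limitations.

\section{Related Work}
\label{section:related}

Hou, Borkar, and Kumar \cite{HBK09} introduced the model of delay constrained QoS. Hou and Kumar \cite{HK10} combined it with the decomposition of Kelly \cite{FK97} and Kelly, Maulloo, and Tan \cite{FK98}. Kushner and Whiting \cite{KW04} and Stolyar \cite{AS05} established the asymptotic optimality of gradient schedulers for channels with stable statistics. For i.i.d.\ channels, Neely \cite{MN17,MN20} showed that the best expected utility gap without knowledge of the statistics is of order $(\log t)/t$ in general. These results do not cover arbitrary channel sequences.

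Sample path comparison with an ideal scheduler goes back at least to Parekh and Gallager \cite{PG93}, for a single link. The closest result for wireless networks is due to Sharifnassab, Tsitsiklis, and Golestani \cite{STG18}. They bound the distance between a Max-Weight trajectory and its fluid model, for a fixed set of schedules and fixed weights. Block and Levin \cite{BL70} proved a boundedness theorem for greedy dynamics with finitely many increments, and Harks \cite{TH26} gives a recent quantitative extension. These bounds rely on a score that is one fixed linear function of the state. Changing bids and general utilities remove this property, and Section \ref{section:necessity} shows that boundedness can then fail.

Bounds linear in $N$ are known for the carpool problem \cite{FW83,AA98}, where Bansal et al.\ \cite{BP26} have recently settled the dependence on time, and for the variable-processor cup game \cite{KW21}. In these problems, clients have equal weights and the algorithm knows its target. From this literature, and from Anshelevich, Kempe, and Kleinberg \cite{AKK08}, we borrow the idea of bounding the sum of the $k$ largest discrepancies for all $k$ at once. With equal bids, our ideal schedule is water-filling. Banerjee, Deo-Campo Vuong, and Kleinberg \cite{BDK26} prove that it is minimax optimal, for a wide class of fairness objectives, among online algorithms that see each polymatroid.

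Lemmas \ref{lemma:compare} and \ref{lemma:edge} below are forms of classical properties of polymatroids \cite{SF05}, and we prove them for completeness. Our necessity theorem is similar in spirit to the maximality of gross substitutes \cite{GS99}. Products of projections like those in Lemma \ref{lemma:amplify} also occur in the stability theory of reaction networks \cite{BG14}.

\section{System Model and the Ideal Schedule}
\label{section:model}

The set of clients is $V=\{1,\dots,N\}$, with $N\geq2$. We write $y(S):=\sum_{n\in S}y_n$. The maximum norm is $\|\cdot\|$, the all-ones vector is $\one$, and the $n$th unit vector is $\one_n$. In period $t=1,2,\dots$, the clients receive a service vector from a region $R_t\subseteq\mathbb R_+^N$.

Until Section \ref{section:necessity}, each region is a \emph{polymatroid},
\[
R_t=\{y\geq0: y(S)\leq f_t(S),\ \forall S\subseteq V\},
\]
where $f_t$ is nondecreasing and submodular, $f_t(\emptyset)=0$, and $f_t(\{n\})\leq M$ for all $n$. The sequence $f_1,f_2,\dots$ is otherwise arbitrary. The \emph{base} $B(f_t)$ consists of the points of $R_t$ with $y(V)=f_t(V)$. Every point of $R_t$ is dominated by a point of the base.

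For a priority order $\pi$, define $g_n^\pi(f):=f(S\cup\{n\})-f(S)\in[0,M]$, where $S$ is the set of clients that precede $n$. We use the following standard theorem.

\begin{theorem}[Edmonds \cite{JE70}; see \cite{SF05}]\label{theorem:edmonds}
For $\alpha\in\mathbb R^N$, the set of minimizers of $\langle\alpha,y\rangle$ over $B(f)$ is the convex hull of the vectors $g^\pi(f)$ for which $\alpha$ is nondecreasing along $\pi$.
\end{theorem}

The model of \cite{HBK09,HK10} has this form. A period has $\tau$ slots. Let $\gamma_n(t)$ be the number of attempts that the packet of client $n$ needs in period $t$, and let
\[
f_t(S)=\min\Big\{\tau,\sum_{n\in S}\gamma_n(t)\Big\},\qquad M=\tau.
\]
Then $g_n^\pi(f_t)$ is the number of slots spent on client $n$ under the order $\pi$. In \cite{HK10}, the $\gamma_n(t)$ are independent geometric variables with parameters $p_n$. Here they are arbitrary numbers. Gaussian multiple access channels give another example, in which service is data rate \cite{TH98}.

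We describe the objective by \emph{index functions} $\phi_{n,t}:\mathbb R\to\mathbb R$ that satisfy, for some $\kappa\geq1$,
\begin{equation}\label{eq:slope}
1\leq\frac{\phi_{n,t}(x)-\phi_{n,t}(x')}{x-x'}\leq\kappa,\quad\forall x\neq x'.
\end{equation}
Let $\Phi_{n,t}$ be an antiderivative of $\phi_{n,t}$.

\begin{definition}
A \emph{schedule} is a sequence $u(t)$ with $u(0)=0$ and $u(t)-u(t-1)\in B(f_t)$. The \emph{ideal schedule} $v$ is the one whose increment in period $t$ minimizes $\sum_n\Phi_{n,t}(v_n(t-1)+y_n)$ over $y\in B(f_t)$. The \emph{lag} of $u$ at time $t$ is $\|u(t)-v(t)\|$.
\end{definition}

\begin{definition}
In period $t$, the \emph{WT policy} serves clients in increasing order of $\phi_{n,t}(u_n(t-1))$. The \emph{centered WT policy} uses $\phi_{n,t}(u_n(t-1)+M/2)$ instead. Ties are broken arbitrarily.
\end{definition}

Neither policy uses $f_t$. Two choices of index are of main interest.

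\emph{Bids.} Client $n$ bids $\rho_n(t)\in[1/\kappa,1]$, and $\phi_{n,t}(x)=x/\rho_n(t)$. Then WT is the policy of \cite{HK10}. By Theorem \ref{theorem:edmonds}, first order optimality on a base depends only on how the partial derivatives are ordered. Hence, whenever $v(t)>0$, the ideal increment also maximizes $\sum_n\rho_n(t)\log v_n(t)$. This is the objective of the $ACCESS$-$POINT$ problem of \cite{HK10}.

\emph{Utilities.} Client $n$ has utility $W_n(x)$ for an average service of $x$ per period.

\begin{definition}
The utilities are \emph{regular, with ratio $\kappa$}, if they are twice continuously differentiable on $[0,M]$, with $W_n'>0$ and $\omega\leq-W_n''\leq\kappa\omega$ for all $n$ and some $\omega>0$.
\end{definition}

For regular utilities, we take $\phi_{n,t}(x)=-\frac t\omega W_n'(x/t)$ on $[0,tM]$, and extend it with slope 1. The ideal increment then maximizes the total utility $\sum_nW_n(v_n(t)/t)$ over $R_t$. WT can be run here by renewing the bids in every period, with the rule of \cite{FK98}. If $x=u_n(t-1)/t>0$ and client $n$ bids $xW_n'(x)$, its service per unit of bid is $t/W_n'(x)$, which gives the same order.

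Suppose the region is constant and $x^*$ maximizes total utility over it. Then $v(t)=tx^*$ by induction. The ideal schedule thus extends the optimum of \cite{HK10} to varying channels.

\section{Bounded Lag on Polymatroids}
\label{section:upper}

We first bound the distance between any two schedules that approximately follow the same indices. We then derive several consequences.

\subsection{The Main Bound}

\begin{definition}
A schedule $u$ has \emph{slack} $s$ up to time $T$ if, for each $1\leq t\leq T$, there is a vector $\tilde u$ with $\|\tilde u-u(t)\|\leq s$ such that $u(t)-u(t-1)$ minimizes $\sum_n\phi_{n,t}(\tilde u_n)y_n$ over $y\in B(f_t)$.
\end{definition}

The ideal schedule has slack 0, by first order optimality. By Theorem \ref{theorem:edmonds}, WT has slack $M$ and centered WT has slack $M/2$.

\begin{lemma}\label{lemma:compare}
Let $g$ and $y$ minimize $\langle\alpha,\cdot\rangle$ and $\langle\beta,\cdot\rangle$, respectively, over $B(f)$. If $\alpha_i-\beta_i>\alpha_j-\beta_j$ for all $i\in S$ and $j\notin S$, then $g(S)\leq y(S)$.
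\end{lemma}
\begin{IEEEproof}
By Theorem \ref{theorem:edmonds}, we may assume $g=g^\pi(f)$ and $y=g^{\pi'}(f)$, where $\pi$ sorts $\alpha$ and $\pi'$ sorts $\beta$. Turn $\pi'$ into $\pi$ by swapping adjacent clients, using only pairs on which the two orders disagree. A swap preserves the total service of the pair and the service of all other clients. By submodularity, the client that moves later does not gain.

The service of $S$ can therefore increase only when some $i\in S$ moves ahead of some $j\notin S$. This would require $\alpha_i\leq\alpha_j$ and $\beta_j\leq\beta_i$, contrary to the hypothesis.
\end{IEEEproof}

The same sequence of numbers governs the upper and the lower bound. For $\sigma\geq0$, define the strictly increasing functions
\[
\lo(x):=\min_{\theta\in[1,\kappa]}\theta(x-\sigma),\quad \hi(x):=\max_{\theta\in[1,\kappa]}\theta(x+\sigma).
\]

\begin{lemma}\label{lemma:profile}
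There are numbers $a_1\geq\dots\geq a_N$ with $a_1=\sigma\Lambda_N$ and $a_{N+1-k}=-a_k$, such that $\lo(a_k)=\hi(a_{k+1})$ for $1\leq k<N$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:Lambda}), $\Lambda_1=0$, $\Lambda_2=1$, and $\Lambda_{n+2}=\kappa(\Lambda_n+1)+1$. Set $a_k:=\sigma\Lambda_{N+2-2k}$ for $k\leq(N+1)/2$, and define the others by antisymmetry. If $k+1\leq(N+1)/2$, then
\[
\lo(a_k)=a_k-\sigma=\kappa(a_{k+1}+\sigma)=\hi(a_{k+1}).
\]
The case $k\geq(N+1)/2$ follows from $\lo(-x)=-\hi(x)$. If $k=N/2$, then $a_k=\sigma$ and $a_{k+1}=-\sigma$, so both sides are 0.
\end{IEEEproof}

\begin{theorem}\label{theorem:upper}
Let the regions be polymatroids, and let the indices satisfy (\ref{eq:slope}). If two schedules $u$ and $v$ have slacks $s$ and $s'$ up to time $T$, then
\[
\|u(t)-v(t)\|\leq(s+s')\Lambda_N,\quad\forall t\leq T.
\]
In particular, the lag of centered WT never exceeds $M\Lambda_N/2$, and the lag of WT never exceeds $M\Lambda_N$.
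\end{theorem}
\begin{IEEEproof}
Let $\sigma:=s+s'$ and $e(t):=u(t)-v(t)$. The coordinates of $e(t)$ sum to 0. With the numbers of Lemma \ref{lemma:profile}, let $h(S):=a_1+\dots+a_{|S|}$. Then $h\geq0$ and $h(\emptyset)=h(V)=0$. We claim that
\begin{equation}\label{eq:barrier}
e(t)(S)\leq h(S),\quad\forall S\subseteq V.
\end{equation}
This holds at time 0. Suppose it first fails at time $t\leq T$, and write $e=e(t)$. Among the sets that maximize $e(S)-h(S)$, let $S$ have the largest size $k$. The maximum is positive, so $1\leq k<N$. Removing a client from $S$ cannot increase this quantity, and adding a client strictly decreases it. Hence
\[
e_i\geq a_k,\ \forall i\in S,\qquad e_j<a_{k+1},\ \forall j\notin S.
\]

Let $\tilde u$ and $\tilde v$ be the vectors in the definition of slack for period $t$. Set $\alpha_n:=\phi_{n,t}(\tilde u_n)$ and $\beta_n:=\phi_{n,t}(\tilde v_n)$. By (\ref{eq:slope}), $\alpha_n-\beta_n=\theta_n(\tilde u_n-\tilde v_n)$ for some $\theta_n\in[1,\kappa]$. Also, $\tilde u_n-\tilde v_n$ is within $\sigma$ of $e_n$. For $i\in S$ and $j\notin S$, we obtain
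\[
\alpha_i-\beta_i\geq\lo(a_k)=\hi(a_{k+1})>\hi(e_j)\geq\alpha_j-\beta_j.
\]
By Lemma \ref{lemma:compare}, $S$ receives no more service in period $t$ under $u$ than under $v$. Thus $e(t)(S)\leq e(t-1)(S)\leq h(S)$, a contradiction.

Applying (\ref{eq:barrier}) to $\{n\}$ and to $V\setminus\{n\}$ gives $|e_n(t)|\leq a_1=\sigma\Lambda_N$.
\end{IEEEproof}

\subsection{Fixed Bids and Delayed Reports}

The bound is exponential in $N$ when $\kappa>1$. The next two corollaries show that this growth needs both changing slopes and a hidden channel. The first covers all the generalized transmission time policies of \cite{HK10}.

\begin{corollary}\label{cor:fixed}
Let $\phi_{n,t}(x)=x/\rho_n-b_n(t)$, with fixed bids $\rho_n$ and arbitrary offsets $b_n(t)$. On any sequence of polymatroids, WT satisfies
\[
|u_n(t)-v_n(t)|\leq\frac{M\rho_n(\rho(V)-\rho_n)}{2\rho_{\min}^2},
\]
where $v$ is the ideal schedule and $\rho_{\min}:=\min_n\rho_n$.
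\end{corollary}
\begin{IEEEproof}
Repeat the preceding proof with $h(S):=H\rho(S)\rho(V\setminus S)$, where $H:=M/(2\rho_{\min}^2)$. For $i\in S$ and $j\notin S$, the choice of $S$ now gives
\begin{align*}
e_i/\rho_i&\geq H(\rho(V)-2\rho(S)+\rho_i),\\
e_j/\rho_j&<H(\rho(V)-2\rho(S)-\rho_j).
\end{align*}
So $e_i/\rho_i-e_j/\rho_j>M/\rho_{\min}$. The difference $\alpha_n-\beta_n=(u_n(t-1)-v_n(t))/\rho_n$ lies between $(e_n-M)/\rho_n$ and $e_n/\rho_n$. Lemma \ref{lemma:compare} therefore applies as before.
\end{IEEEproof}

\begin{corollary}\label{cor:delayed}
Let $z$ be any schedule on a sequence of polymatroids. Serving clients in increasing order of $u_n(t-1)-z_n(t-1)$ keeps $\|u(t)-z(t)\|\leq(N-1)M$. In particular, an AP that learns $f_t$ after period $t$ can achieve lag at most $(N-1)M$, for every $\kappa$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{theorem:upper} to the indices $x-z_n(t-1)$, which have $\kappa=1$ and $\Lambda_N=N-1$. The policy is centered WT for these indices. The schedule $z$ has slack $M/2$ as well, because at $z(t-1)+\frac M2\one$ all indices are equal and every point of the base is a minimizer.
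\end{IEEEproof}

\subsection{Convergence when Bids Change in Every Period}

Theorem \ref{theorem:upper} also shows that clients need not wait for the policy to converge before they bid again.

\begin{corollary}\label{cor:ergodic}
Let the utilities be regular with ratio $\kappa$. Let $\bar f$ define a polymatroid, with $\bar f(\{n\})\leq M$, and let $x^*$ maximize total utility over it. Put
\[
F_T:=\max_{t\leq T}\max_{S\subseteq V}\Big|\sum_{r=1}^t(f_r(S)-\bar f(S))\Big|.
\]
On any sequence of polymatroids, WT satisfies
\[
\Big\|\frac{u(T)}T-x^*\Big\|\leq\frac{M\Lambda_N+2(\Lambda_N+1)F_T}{T}.
\]
If $(f_t)$ is stationary and ergodic with mean $\bar f$, then $u(T)/T\to x^*$ almost surely.
\end{corollary}
\begin{IEEEproof}
By optimality and Theorem \ref{theorem:edmonds}, $x^*=\sum_\pi c_\pi g^\pi(\bar f)$ is a convex combination over orders along which $W_n'(x_n^*)$ is nonincreasing. Let $z$ be the schedule with increments $\sum_\pi c_\pi g^\pi(f_t)$. Each coordinate of $g^\pi(f)$ is a difference of two values of $f$, so $\|z(t)-tx^*\|\leq2F_T$ for $t\leq T$. The vectors $tx^*$ show that $z$ has slack $2F_T$ up to time $T$. The bound follows from Theorem \ref{theorem:upper} and the triangle inequality. In the ergodic case, $F_T/T\to0$ almost surely.
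\end{IEEEproof}

In the model of \cite{HK10}, the mean polymatroid is the region of feasible workloads. The numbers $p_nx_n^*$ are then the delivery ratios that solve its $SYSTEM$ problem, for the utilities $U_n(q)=W_n(q/p_n)$.

\section{Optimality of the Centered Policy}
\label{section:lower}

In this section, an \emph{input} is a sequence of polymatroids with $f_t(\{n\})\leq M$, together with a sequence of bids in $[1/\kappa,1]$.

\begin{definition}
A \emph{blind priority policy} chooses one priority order at the start of each period. Its choice depends only on the current and past bids and on the service vectors of past periods.
\end{definition}

We use only two kinds of periods. In a \emph{solo period}, only one client can be served, and it can take some amount in $[0,M]$. Every schedule gives it this amount. In a \emph{contest} between $i$ and $j$, we have $f_t(S)=M$ if $S$ contains $i$ or $j$, and $f_t(S)=0$ otherwise. A priority policy gives all $M$ units to whichever of the two it ranks first. It thus cannot tell a contest from a solo period for that client.

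\subsection{Deterministic Policies}

\begin{theorem}\label{theorem:lower}
For every deterministic blind priority policy, the supremum of the lag over all inputs and times is at least $M\Lambda_N/2$. Hence centered WT has the smallest worst-case lag in this class.
\end{theorem}
\begin{IEEEproof}
Suppose the lag never exceeds a finite number $L$. Fix $0<\sigma<M$, and let $r:=(M-\sigma)/2$. We build two inputs with the same bids, on which the policy produces the same service vector in every period. Let $v$ and $v'$ be the current values of their ideal schedules, and let $\Delta:=v-v'$. Then $\|\Delta\|\leq2L$ at all times.

Suppose that $\lo(\Delta_i)\leq\hi(\Delta_j)$ for some $i$ and $j=i+1$. This means that there are $\theta,\theta'\in[1,\kappa]$ with
\begin{equation}\label{eq:move}
\theta(\Delta_i-\sigma)\leq\theta'(\Delta_j+\sigma).
\end{equation}
We show how to move at least $r$ units from $\Delta_j$ to $\Delta_i$. Solo periods common to both inputs leave $\Delta$ unchanged. Using such periods for $i$ or for $j$, we first arrange that
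\begin{equation}\label{eq:first}
\theta(v_i+r)=\theta'(v_j+M-r).
\end{equation}
Subtracting (\ref{eq:move}) from (\ref{eq:first}), and using $\sigma=M-2r$, gives
\begin{equation}\label{eq:second}
\theta(v_i'+M-r)\geq\theta'(v_j'+r).
\end{equation}
Next we announce the bids $\rho_i=1/\theta$ and $\rho_j=1/\theta'$. The policy chooses the same order on both inputs.

If it ranks $j$ before $i$, we append a contest between $i$ and $j$ to the first input, and a solo period of $M$ units for $j$ to the second. By (\ref{eq:first}), the first ideal schedule gives exactly $r$ units to $i$.

If it ranks $i$ before $j$, we append a solo period of $M$ units for $i$ to the first input, and the contest to the second. By (\ref{eq:second}), the second ideal schedule gives at least $r$ units to $j$.

In either case, the policy produces the same service on both inputs, and at least $r$ units move from $\Delta_j$ to $\Delta_i$. Each move raises $\sum_k(N-k)\Delta_k$ by at least $r$. Since $\Delta$ is bounded, after finitely many moves we have
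\[
\lo(\Delta_k)>\hi(\Delta_{k+1}),\quad\forall\,1\leq k<N.
\]
Now use Lemma \ref{lemma:profile}. If $\Delta_{k+1}\geq a_{k+1}$, then $\lo(\Delta_k)>\hi(a_{k+1})=\lo(a_k)$, and so $\Delta_k>a_k$. By downward induction, either $\Delta_N<a_N=-a_1$ or $\Delta_1>a_1$. Thus $2L\geq\sigma\Lambda_N$. Letting $\sigma\to M$ completes the proof.
\end{IEEEproof}

\subsection{Randomized Policies}

The preceding construction reacts to the order that the policy chooses. The next one does not.

\begin{theorem}\label{theorem:random}
For every randomized blind priority policy, the supremum of $E\|u(t)-v(t)\|^2$, over all times and all inputs fixed in advance, is at least
\[
\frac{M^2}{24}\Big(\frac{\kappa^2}{2\kappa+1}\Big)^{\lfloor N/2\rfloor-1}.
\]
\end{theorem}
\begin{IEEEproof}
Let $m:=\lfloor N/2\rfloor$, and name $2m$ of the clients $1,1',\dots,m,m'$. We build a finite random input whose bids are deterministic. It depends on independent variables $\zeta_1,\zeta_2,\dots$, each uniform on $\{-1,0,1\}$. Between the steps below, $v_k$ equals a constant plus $X_k$, and $v_{k'}$ equals a constant minus $X_k$, where $X_k$ is a linear combination of these variables.

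To \emph{balance} $i$ and $j$ at given bids, we run so many contests between them that $v_i/\rho_i=v_j/\rho_j$ in every outcome. There are finitely many outcomes, so a fixed number of contests suffices. The random part of $v_i+v_j$ is then divided in proportion to the bids. In particular, balancing $k$ and $k'$ at equal bids resets $X_k$ to 0.

Procedure $G_1$ resets $X_1$ and draws a fresh variable $\zeta$. It then runs one period with equal bids and $M$ units. This is a solo period for $1$ if $\zeta=1$, a contest between $1$ and $1'$ if $\zeta=0$, and a solo period for $1'$ if $\zeta=-1$. Afterwards, $X_1=M\zeta/2$.

Procedure $G_{k+1}$ resets $X_{k+1}$ and then repeats the following step $J$ times. It runs $G_k$, balances $k$ and $k+1$ at bids $1/\kappa$ and $1$, and does the same for $k'$ and $(k+1)'$. This step replaces $X_{k+1}$ by $q(X_{k+1}+X_k)$, where $q:=\kappa/(\kappa+1)$.

By induction, the value of $X_k$ after a run of $G_k$ involves only variables drawn during that run. Let $Q_k$ be the sum of the squares of its coefficients. Then $Q_1=M^2/4$ and $Q_{k+1}=Q_k\sum_{j=1}^Jq^{2j}$. The last sum tends to $\kappa^2/(2\kappa+1)$ as $J\to\infty$.

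Our input is one run of $G_m$. Fix the random choices of the policy. Only the periods that draw a variable have a random region. In such a period, the policy learns only whether $\zeta=-1$ if it ranks $1$ before $1'$, and only whether $\zeta=1$ otherwise. The likelihood of a full history of observations is therefore a product of indicators, one for each variable. Given the history, the variables remain independent.

With probability $2/3$, a variable is left uniform on two adjacent values. Its expected conditional variance is thus $1/6$. Since $u_m$ is determined by the history, $E(u_m-v_m)^2\geq Q_m/6$ at the end. Averaging over the choices of the policy shows that some fixed outcome of the input gives at least this value. Finally, let $J\to\infty$.
\end{IEEEproof}

\section{Necessity of Polymatroids}
\label{section:necessity}

We now allow other regions. Let $P\subseteq\mathbb R_+^N$ be a \emph{down-closed} polytope, meaning that $0\leq y\leq y'\in P$ implies $y\in P$. Let $M>0$ be the largest coordinate of a point of $P$. Let $\mathcal F(P)$ be the family of regions obtained from $P$ by relabeling the clients, forcing the service of any set of clients to 0, and scaling by a factor in $[0,1]$. These operations model clients that exchange places, clients that have no traffic, and periods that are only partly available. The family contains all solo periods.

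The \emph{gradient scheduler} chooses in period $t$ any $y\in R_t$ that maximizes $\sum_nW_n'(u_n(t-1)/t)y_n$. On polymatroids, WT is such a scheduler. As before, the ideal increment maximizes $\sum_nW_n(v_n(t)/t)$ over $R_t$. The \emph{utility loss} is
\[
D(t):=\sum_nW_n(v_n(t)/t)-\sum_nW_n(u_n(t)/t).
\]

\begin{theorem}\label{theorem:dichotomy}
Let $P$ be as above.
\begin{enumerate}[(i)]
\item Suppose $P$ is a polymatroid. For all regular utilities with ratio $\kappa$ and all sequences in $\mathcal F(P)$, the gradient scheduler has lag at most $M\Lambda_N$, and $|D(t)|\leq M\Lambda_N\sum_nW_n'(0)/t$.
\item Suppose $P$ is not a polymatroid. There are regular utilities and a sequence in $\mathcal F(P)$ such that, however the gradient scheduler breaks ties,
\[
\limsup_{t\to\infty}\frac{\|u(t)-v(t)\|}t>0,\quad\limsup_{t\to\infty}D(t)>0.
\]
\end{enumerate}
\end{theorem}

An example shows the idea of (ii). Let $P=\{y\geq0:y_1+y_2/2\leq1\}$, which describes time sharing between links of rates 1 and 2. Suppose the utility of client 1 is much more sharply curved than that of client 2 at the current averages. The scheduler then repairs a deficit of client 1 at the cost of a deficit about twice as large for client 2. A small shift of the averages can reverse the curvatures. If the rates are exchanged too, the deficit returns to client 1 and doubles again. We show that every region other than a polymatroid admits such a cycle.

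\subsection{An Expanding Cycle of Edges}

Call an edge of $P$ \emph{positive} if it is the set of maximizers of $\langle\nu,\cdot\rangle$ over $P$ for some strictly positive vector $\nu$. Its \emph{direction} is the difference of its endpoints.

\begin{lemma}\label{lemma:edge}
If the direction of every positive edge of $P$ is a multiple of some $\one_i-\one_j$, then $P$ is a polymatroid.
\end{lemma}
\begin{IEEEproof}
Fix an order $\pi$, and consider the open cone of positive vectors $\nu$ that strictly decrease along $\pi$. Each such $\nu$ has a unique maximizer. Otherwise, a small perturbation of $\nu$ within the cone would have an edge as its set of maximizers, and so would be orthogonal to some $\one_i-\one_j$. The maximizer is locally constant, and hence equals one point $x^\pi$ throughout the cone. By taking limits, $x^\pi$ maximizes $y(S)$ over $P$ for every prefix $S$ of $\pi$.

Let $f(S):=\max_{y\in P}y(S)$. This function is nondecreasing, and $x^\pi=g^\pi(f)$. Given $S$ and $S'$, choose $\pi$ with prefixes $S\cap S'$ and $S\cup S'$. Then
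\begin{align*}
f(S\cap S')+f(S\cup S')&=x^\pi(S)+x^\pi(S')\\
&\leq f(S)+f(S').
\end{align*}
So $f$ defines a polymatroid that contains $P$. Conversely, $P$ contains $B(f)$ by Theorem \ref{theorem:edmonds}, and it is down-closed. The two sets are therefore equal.
\end{IEEEproof}

\begin{lemma}\label{lemma:amplify}
Suppose $P$ is not a polymatroid. There are $K\in\{2,3\}$ and relabeled copies $P^{(1)},\dots,P^{(K)}$ of $P$, with positive edges of directions $d^{(k)}$ satisfying $d_k^{(k)}\neq0$, for which the following holds. Let
\[
\Pi_ke:=e-\frac{e_k}{d_k^{(k)}}d^{(k)},\qquad A:=\Pi_K\cdots\Pi_1.
\]
There are a linear functional $\ell$, constants $\lambda>1$ and $\delta_0>0$, and a set $\mathcal C$ containing $\pm d^{(2)}/2$ with $\inf_{\mathcal C}|\ell|>0$, such that whenever $e\in\mathcal C$ and $\|e'-Ae\|\leq\delta_0\|e\|$, we have
\[
e'\in\mathcal C\quad\mbox{and}\quad|\ell(e')|\geq\lambda|\ell(e)|.
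\]
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lemma:edge}, some positive edge has a direction $d$ that is not a multiple of any $\one_i-\one_j$. Since $d$ is orthogonal to a positive vector, it has entries of both signs. There are two cases. In each, we first relabel $P$, and then obtain $P^{(k)}$ and $d^{(k)}$ by exchanging clients $1$ and $k$.

\emph{Case 1: two nonzero entries of $d$ differ in absolute value.} Relabel so that $0<|d_1|<|d_2|$. Let $K:=2$ and $q:=d_2/d_1$. On the first two coordinates, $A$ acts as
\[
(e_1,e_2)\mapsto(0,e_2-qe_1)\mapsto(q^2e_1-qe_2,0).
\]
Let $\ell(e):=qe_1-e_2$ and $\mu:=q^2>1$.

\emph{Case 2: all nonzero entries have the same absolute value.} There are then at least three of them. Relabel so that $(d_1,d_2,d_3)$ is a nonzero multiple of $(-1,1,1)$, and let $K:=3$. On the first three coordinates, $\Pi_k$ adds $e_k$ to the other two and sets $e_k$ to 0. Thus $A$ acts on them as
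\[
(e_1,e_2,e_3)\mapsto(3e_1+2e_2+e_3,\ 2e_1+e_2+e_3,\ 0),
\]
with eigenvalues $2\pm\sqrt5$ and 0. Let $\ell(e):=(\sqrt5+1)e_1+2e_2+(\sqrt5-1)e_3$ and $\mu:=2+\sqrt5$.

In both cases, substitution gives $\ell(Ae)=\mu\ell(e)$ and $\ell(d^{(2)})\neq0$. Since $A\one_n=\one_n$ for $n>K$, the eigenvalue $\mu$ is simple, and all others have modulus at most 1.

Write $e=\ell(e)w+e^\circ$, where $Aw=\mu w$ and $\ell(w)=1$. Choose $1<\lambda'<\lambda<\mu$. The restriction of $A$ to $\ker\ell$ has spectral radius at most 1. So there is a norm $|\cdot|_*$ on $\ker\ell$ with $|Ae^\circ|_*\leq\lambda'|e^\circ|_*$. Define
\[
\mathcal C:=\{e:|\ell(e)|\geq|\ell(d^{(2)})|/2,\ |e^\circ|_*\leq H|\ell(e)|\},
\]
with $H>0$ so large that $\pm d^{(2)}/2\in\mathcal C$.

On $\mathcal C$, $\|e\|$ is at most a constant times $|\ell(e)|$. Hence, for a constant $C$ independent of $\delta_0$, the hypothesis on $e'$ gives
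\begin{align*}
|\ell(e')|&\geq(\mu-C\delta_0)|\ell(e)|,\\
|(e')^\circ|_*&\leq(\lambda'H+C\delta_0)|\ell(e)|.
\end{align*}
It suffices to take $\delta_0$ so small that $\mu-C\delta_0\geq\lambda$ and $\lambda'H+C\delta_0\leq\lambda H$.
\end{IEEEproof}

\subsection{Construction of the Utilities and the Channel}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:dichotomy}]
For (i), every member of $\mathcal F(P)$ is a polymatroid. The weights $W_n'$ are positive, so the gradient scheduler chooses a point of the base and has slack $M$. Theorem \ref{theorem:upper} bounds the lag. The bound on $D(t)$ follows because $W_n$ is Lipschitz with constant $W_n'(0)$.

For (ii), write $e:=u-v$. We make $e$ follow the map $A$ of Lemma \ref{lemma:amplify}, so quickly that it grows faster than time does.

\emph{Step 1: constants.} We use $K+2$ \emph{levels}. Each consists of a copy of $P$, a positive edge of that copy, and a \emph{steep client}. Level $k\leq K$ uses $P^{(k)}$, its edge of direction $d^{(k)}$, and client $k$. Levels $K+1$ and $K+2$ reuse the copy, edge, and direction of level 2. Their steep clients are one where $d^{(2)}$ is positive and one where it is negative. For each level $k$, let $m^{(k)}$ be the midpoint of the edge, and let $\nu^{(k)}>0$ have that edge as its set of maximizers. Rescale these vectors so that $\nu^{(1)}>\dots>\nu^{(K+2)}$ in every coordinate.

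Let $E_0:=\inf_{e\in\mathcal C}\|e\|>0$. Let $C_1$ be the product of the operator norms of $\Pi_1,\dots,\Pi_K$, each of which is at least 1.

Consider vectors $e^{(0)},\dots,e^{(K)}$ such that $e^{(k)}$ lies on the segment from $e^{(k-1)}$ to $\Pi_ke^{(k-1)}$, and $|e_k^{(k)}|\leq\delta\|e^{(0)}\|$. Then $e^{(k)}-\Pi_ke^{(k-1)}=(e_k^{(k)}/d_k^{(k)})d^{(k)}$. So we can fix $\delta\in(0,1]$ such that all these sequences satisfy
\begin{equation}\label{eq:cycle}
\|e^{(K)}-Ae^{(0)}\|\leq\delta_0\|e^{(0)}\|.
\end{equation}

Let $\xi:=M/(3N)$ and $\epsilon:=\min\{\delta E_0/2,\xi\}/M$. Choose $\Theta$ so large that, at every level, its direction $d$, midpoint $m$, and steep client $i$ satisfy
\begin{equation}\label{eq:steep}
\Theta|d_i|\frac\delta2>(C_1+1)\|d\|_1,\qquad\Theta|d_i|m_i>M\|d\|_1.
\end{equation}
This is possible because $m_i\geq|d_i|/2>0$. Let $\theta_n^{(k)}$ equal $\Theta$ for the steep client of level $k$, and 1 for the other clients. Choose $\eta\in(0,1]$ with $(1+3\eta)^K<\lambda$, and points $\xi_1<\dots<\xi_{K+2}$ in $[\xi,(1+\eta)\xi]$.

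\emph{Step 2: utilities.} Let $W_n'$ be a smooth positive function on $[0,M]$, with strictly negative derivative, such that
\[
W_n'(x)=\nu_n^{(k)}-\theta_n^{(k)}(x-\xi_k)
\]
in a neighborhood of each $\xi_k$. Such a function exists because $\nu_n^{(k)}$ is positive and strictly decreasing in $k$. By compactness, the utilities are regular.

\emph{Step 3: trials and transitions.} We say that the system is \emph{at level $k$} at time $t$ if $v(t)=t\xi_k\one$. We omit the superscript $(k)$ when the level is clear.

A \emph{trial of size $s\in(0,1]$} at level $k$ is a period $t$ with $R_t=sP^{(k)}$ and $v(t-1)=t\xi_k\one-sm$. The increment $sm$ makes the gradient of total utility equal to $\nu$, and it maximizes $\langle\nu,\cdot\rangle$ over $R_t$. By strict concavity, it is the ideal increment. So the system is at level $k$ after the trial.

Let $z:=u(t-1)-v(t)=e(t-1)-sm$. There is a constant $c_0>0$ with the following property. If $\|z\|\leq c_0t$, then the weights of the gradient scheduler are $\nu_n-\theta_nz_n/t$, and they are so close to $\nu$ that all their maximizers lie on the scaled edge. Since $\langle\nu,d\rangle=0$, we then have
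\begin{equation}\label{eq:trial}
e(t)=e(t-1)-\frac s2\sgn\Big(\sum_n\theta_nd_nz_n\Big)d,
\end{equation}
provided that the sum is nonzero. In this case the maximizer is unique.

Solo periods do not change $e$. We use them for a \emph{transition} from level $k$ at time $t\geq N/\eta$ to any level $k'$. Let $J:=\lceil\eta t/N\rceil$ and $t':=t+NJ$. Give each client $J$ solo periods, each of amount $(t'\xi_{k'}-t\xi_k)/J$. This amount is nonnegative because $t'\geq(1+\eta)t$. It is at most $\eta t\xi/J+2N\xi\leq M$. The end time $t'$ is at most $(1+2\eta)t$, and it does not depend on the levels.

\emph{Step 4: a cycle.} Suppose the system is at some level at time $t\geq N/\eta$, with $e\in\mathcal C$. Let $E:=\|e\|$, and suppose $E\leq ct$, for a constant $c>0$ chosen below. A \emph{cycle} consists of stages $k=1,\dots,K$.

Stage $k$ begins with a transition to level $k$. Then, as long as $|e_k|>\delta E$, it repeats a block of $N+1$ periods. The block has one solo period of amount $(N+1)\xi_k-\epsilon m_n$ for each client $n$, followed by the region $\epsilon P^{(k)}$. These amounts lie in $[0,M]$ by the choice of $\xi$ and $\epsilon$. The last period is a trial of size $\epsilon$.

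We claim that during the stage, $e$ moves along the segment from its initial value toward the image of that value under $\Pi_k$. As long as this has been so in the cycle, we have $\|e\|\leq C_1E$. Since $\epsilon M\leq\delta E/2$, in the next trial $\|z\|\leq(C_1+1)E$, while $z_k$ has the sign of $e_k$ and $|z_k|\geq\delta E/2$. By (\ref{eq:steep}), the sum in (\ref{eq:trial}) has the sign of $d_ke_k$.

If $c\leq c_0/(C_1+1)$, then (\ref{eq:trial}) applies. The trial moves $e$ parallel to $d$, and moves $e_k$ toward 0 by $\epsilon|d_k|/2$. This is less than $\delta E$, so $e_k$ does not change sign. The claim follows by induction.

The blocks of one stage thus take at most $C_2E$ periods, where
\[
C_2:=\max_{k\leq K}\frac{2(N+1)C_1}{\epsilon|d_k^{(k)}|}.
\]
Set $c:=\min\{c_0/(C_1+1),\eta/C_2\}$. Each stage then multiplies the time by at most $1+3\eta$. By (\ref{eq:cycle}) and Lemma \ref{lemma:amplify}, the cycle ends with $e\in\mathcal C$, and it multiplies $|\ell(e)|/t$ by at least
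\begin{equation}\label{eq:growth}
\lambda/(1+3\eta)^K>1.
\end{equation}

\emph{Step 5: the sequence.} We build two sequences, one for $k=K+1$ and one for $k=K+2$. Take $t_0\geq\max\{N/\eta,M/c_0\}$ so large that solo periods can bring both $u(t_0-1)$ and $v(t_0-1)$ to $t_0\xi_k\one-m$, for either $k$. This is possible because $0<\xi_k\leq2M/(3N)$. Period $t_0$ is a trial of size 1, with $z=-m$. By (\ref{eq:steep}) and (\ref{eq:trial}), we get $e(t_0)=d^{(2)}/2$ in one sequence and $e(t_0)=-d^{(2)}/2$ in the other. Both vectors lie in $\mathcal C$.

Each sequence continues with a transition to level 1, and then repeats the following test forever. If $\|e(t)\|\leq ct$, it runs a cycle. Otherwise, it runs a transition to level 1.

The test must find $\|e(t)\|>ct$ infinitely often. If it did not, only cycles would be run from some time on. By (\ref{eq:growth}), $|\ell(e)|/t$ would then be unbounded at the tests, which contradicts $\|e(t)\|\leq ct$.

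After time $t_0$, the rules depend on $e$ only through absolute values, and each increment of $e$ changes sign when $e$ does. Hence the two sequences have their tests at the same times and levels, with opposite values of $e$. At each test, one of them has $\langle\nu,e(t)\rangle\leq0$, where $\nu$ belongs to the current level. So one of the two sequences has both $\|e(t)\|>ct$ and $\langle\nu,e(t)\rangle\leq0$ at infinitely many tests.

At these times, $\nu$ is the gradient of total utility at $v(t)/t$. Since $-W_n''\geq\omega$, we conclude that
\[
D(t)\geq-\frac{\langle\nu,e(t)\rangle}t+\frac\omega2\frac{\|e(t)\|_2^2}{t^2}\geq\frac{\omega c^2}2.
\]
The scheduler never faces a tie on this sequence, so (ii) holds for every way of breaking ties.
\end{IEEEproof}

\section{Concluding Remarks}
\label{section:conclusion}

On polymatroids, the weighted transmission policy needs neither a stationary channel nor slowly changing bids. With bids in a bounded ratio, or with regular utilities, it stays within a constant of the ideal schedule on every sample path. For changing bids, its centered version attains the best constant among deterministic blind priority policies. For any other down-closed polytope, once regions may be relabeled, restricted, and scaled, the gradient scheduler can lose a nonvanishing amount of utility.

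These results have several limits. The ideal schedule sees only the current period, so it is not the optimum in hindsight. In the deadline model we bound time slots, and converting slots to deliveries needs a statistical assumption such as that of \cite{HK10}. Regularity excludes utilities with unbounded curvature at zero, although weighted logarithms are covered through bids.

The lower bounds of Section \ref{section:lower} concern one priority order per period, and they use periods in which the AP does not know which clients can be served. The utilities in Theorem \ref{theorem:dichotomy}(ii) are built for the region. Relabeling cannot be dropped from that theorem, since a polymatroid with rescaled coordinates is still covered by Theorem \ref{theorem:upper} after a change of units. We leave open the exact lag of randomized policies, and the classification of families of regions that are not closed under relabeling.

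\end{document}
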